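\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\w}{\boldsymbol{\omega}}
\newcommand{\err}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Critical Sparsity and Critical Horizon:\\ When Federated Pruning with Error Feedback Diverges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Learning (FL) with dynamic pruning evaluates gradients at a pruned model and applies them to dense weights. The guarantees for this form of error feedback are stated in terms of the size of the dense weights, and leave open whether these stay bounded. We determine when they do, for smooth, strongly convex losses with condition number $\kappa$. If the pruning error is kept, the critical sparsity is $4\kappa/(\kappa+1)^2$. Beyond it, training can diverge for every choice of learning rate, local steps and reconfiguration horizon. At $90\%$ sparsity this happens for $\kappa=2$. If the server discards the error after each round, as in FedDIP, the horizon takes over the role of the sparsity. A periodic horizon must be $\Theta(\kappa)$ rounds long to be safe for all amounts of local training, whereas for a random horizon the exact threshold is $(\kappa-1)/(2\sqrt\kappa)$. We also find the critical regularization of the pruned-away weights, and show that optimally damped feedback makes the models needed by magnitude pruning asymptotically four times smaller, and no more. Finally, we compute the limit of training for least squares and for Gaussian logistic regression. The latter diverges beyond an explicit sparsity.
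\end{abstract}

\section{Introduction}
In Federated Learning (FL) \cite{fedavg}, a server and many nodes train a model by exchanging its weights. Pruning makes the model cheaper to send and store, but a weight that is removed too early may be needed later. Dynamic Pruning with Feedback (DPF) \cite{dpf} therefore maintains dense weights $\w_t$, prunes them by magnitude to obtain $\w_t'$, and updates
\begin{equation}\label{eq:dpf}
\w_{t+1}=\w_t-\eta_t\nabla f(\w_t').
\end{equation}
The rule without feedback starts the same step from $\w_t'$. Long et al.\ \cite{feddip} argue that \eqref{eq:dpf} is the better choice at high sparsity, and build FedDIP on it. FedDIP adds local training, a growing layerwise penalty, and a \emph{reconfiguration horizon}: the mask changes only every $R$ rounds, with $R$ tuned by experiment.

The convergence bounds of both papers contain the pruning error $\|\w_t-\w_t'\|=\sqrt{\delta_t}\|\w_t\|$, where $\delta_t$ is called the quality of pruning. Neither paper bounds this error, and there is reason for concern. A pruned-away weight accumulates gradients without affecting them, and it later re-enters the model with whatever value it has reached. This leads to our question: \textit{Can error feedback itself make training diverge, and how low a sparsity, how long a horizon, or how much regularization is needed to prevent it?}

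It can, even on well-conditioned convex losses with identical nodes and exact gradients. We give a sharp threshold for each of the three safeguards.

Section~\ref{sec:rw} discusses earlier work and lists our results. Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:frame} describes one algorithm that contains both DPF and FedDIP. Section~\ref{sec:theory} states the thresholds, Section~\ref{sec:eval} solves two standard models, and Section~\ref{sec:con} concludes.

\section{Related Work \& Contribution}\label{sec:rw}
\subsection{Error Feedback for Gradients \& for Weights}
When \emph{gradients} are compressed, error feedback is a stabilizer. Distributed descent with sparsified gradients can diverge \cite{biased}, and feedback restores convergence \cite{memory,biased}. Much less is known when \emph{weights} are compressed. Theorem~4.1 of \cite{dpf} and Theorem~1 of \cite{feddip} assume bounded gradients and retain the pruning error in their conclusions. Khaled and Richt\'arik \cite{gdci} give a sufficient condition for unbiased weight compression without feedback, namely relative variance $O(1/\kappa)$. Meinhardt et al.\ \cite{sps} note that magnitude pruning might cause divergence because it is not nonexpansive. Bai et al.\ \cite{proxquant} show that the analogue of \eqref{eq:dpf} for binary weights can oscillate. Zhou et al.\ \cite{srste} reduce mask changes empirically by decaying the pruned-away weights. For least squares, Mohamed et al.\ \cite{sea} prove support recovery for \eqref{eq:dpf} under restricted isometry conditions. We know of no earlier necessary and sufficient condition for the stability of \eqref{eq:dpf}.

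Without feedback, magnitude pruning is iterative hard thresholding. To find a minimizer with $r$ nonzero weights, it must keep $\Theta(\kappa^2r)$ weights \cite{jtk,shenli,liubarber}. The tight expansion bound of Shen and Li \cite{shenli} yields the leading term $\kappa^2r/16$. Other thresholding operators \cite{liubarber} and adaptive penalties \cite{as} need only $O(\kappa r)$ weights. Our subject is magnitude pruning, as used by DPF and FedDIP.

\subsection{Contribution}
\begin{itemize}
\item \textbf{Sparsity.} With full feedback, the critical sparsity is $4\kappa/(\kappa+1)^2$. It does not depend on the learning rates, local steps, horizon or node heterogeneity (Theorem~\ref{thm:s}).
\item \textbf{Horizon.} When the error is discarded after each round, the shortest safe periodic horizon is $\Theta(\kappa)$ in general and $\Theta(\sqrt\kappa)$ for identical nodes. Reconfiguring at random lowers the general threshold to exactly $(\kappa-1)/(2\sqrt\kappa)$ (Theorem~\ref{thm:R}).
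\item \textbf{Regularization.} We find the critical decay rate of the pruned-away weights. Damped feedback improves $\kappa^2r/16$ to $\kappa^2r/64$, and no constant damping does better (Theorem~\ref{thm:lam}).
\item \textbf{Standard models.} We compute the limiting dense weights and mask frequencies for least squares and Gaussian logistic regression, and the exact point at which the latter diverges (Theorem~\ref{thm:glm}).
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Notation} & \textbf{Definition}\\ \hline\hline
$d,\ k,\ s$ & number of weights, number kept, sparsity $s=1-k/d$\\
$\w,\ \w',\ \err$ & dense model, pruned model, error $\err=\w-\w'$\\
$M,\ x_M$ & mask (a set of $k$ indices), $x$ with entries outside $M$ set to zero\\
$E,\ R$ & local steps per round, reconfiguration horizon\\
$\eta_t,\ \beta_t$ & learning rate, fraction of the error that is fed back\\
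$\mu,\ L,\ \kappa$ & strong convexity, smoothness, $\kappa=L/\mu$\\
$a,\ b$ & $(L+\mu)/2$ and $(L-\mu)/2$\\ \hline
\end{tabular}
\caption{Notation}
\end{table}

\section{Preliminaries}\label{sec:pre}
\subsection{Federated Learning}
Node $n$ has a loss $f_n:\mathbb R^d\to\mathbb R$, and the global loss $f$ is a convex combination of these. For $0<\mu<L$, let $\cF$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. All norms are Euclidean unless marked otherwise. A standard inequality \cite[Theorem~2.1.12]{nesterov}, after completing the square, says that every $f\in\cF$ satisfies
\begin{equation}\label{eq:sector}
\nabla f(x)-\nabla f(y)=a(x-y)-v\quad\text{for some $v$ with }\|v\|\le b\|x-y\|.
\end{equation}

\subsection{Model Pruning}
Fix $1\le k<d$. Magnitude pruning chooses the mask $M$ to index $k$ entries of $\w$ of largest absolute value, with ties broken arbitrarily, and sets $\w'=\w_M$. Thus $\|\w'\|\ge\sqrt{k/d}\,\|\w\|$. A vector is $r$-sparse if it has at most $r$ nonzero entries. Liu and Barber \cite[Lemma~1]{liubarber} proved that, for $r\le k$ and every $r$-sparse $\bar\w$,
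\begin{equation}\label{eq:lb}
\ip{\bar\w-\w'}{\w-\w'}\le\tfrac12\sqrt{r/k}\,\|\bar\w-\w'\|^2 .
\end{equation}
Their convention $k+r\le d$ can be met by appending zero coordinates, and the case $r=0$ is trivial.

\section{The Feedback Framework}\label{sec:frame}
Algorithm~\ref{alg} has the communication pattern of FedDIP: a pruned model goes down and dense models come up. The server then adds back a fraction $\beta_t\in[0,1]$ of the weights that it did not send.

\begin{algorithm}[ht]
\caption{Federated dynamic pruning with feedback}\label{alg}
\begin{algorithmic}[1]
\For{round $t=0,1,\dots$}
\If{$t=0$ or $t$ is a reconfiguration round}
\State Server computes $M$ by magnitude pruning of $\w_t$
\EndIf
\State Server sends $M$ and $\w_t'=(\w_t)_M$ to the selected nodes
\For{each selected node $n$ \textbf{in parallel}}
\State $w_n\gets\w_t'$
\State Repeat $E$ times: $w_n\gets w_n-\eta_t\big(\nabla f_n((w_n)_M)+\xi\big)$
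\EndFor
\State $\w_{t+1}\gets\sum_n\rho_{n,t}\,w_n+\beta_t(\w_t-\w_t')$
\EndFor
\end{algorithmic}
\end{algorithm}

The averaging weights $\rho_{n,t}\ge0$ sum to one and are otherwise arbitrary, so every participation pattern is allowed. The perturbation $\xi$ may change with the node and the step. With a \emph{periodic} horizon $R$, the reconfiguration rounds are the multiples of $R$. With a \emph{random} horizon $R\ge1$, each round starts with a fresh independent coin and reconfigures with probability $1/R$.

\begin{remark}
\textbf{Special cases:} With $\beta_t=1$, $E=R=1$, $\xi=0$ and full participation, Algorithm~\ref{alg} is \eqref{eq:dpf}. With $\beta_t=0$ and a periodic horizon, it is Algorithm~1 of \cite{feddip} at a fixed sparsity. There, the pruned-away weights accumulate gradients during local training only.
\end{remark}

\begin{remark}
\textbf{Incremental regularization:} FedDIP penalizes the sum of the norms of the $Z$ layers of the pruned model, with a coefficient at most $\lambda_{\max}$. The subgradients of this penalty have norm at most $\lambda_{\max}\sqrt Z$. It is therefore covered by $\xi$, as is bounded gradient noise.
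\end{remark}

\section{Theoretical \& Stability Analysis}\label{sec:theory}
All proofs are in the Appendix.

\begin{definition}
The \emph{critical sparsity} and the \emph{critical horizon} are
\[
s_c=\frac{4\kappa}{(\kappa+1)^2}=1-\frac{b^2}{a^2},\qquad
R_c=\frac{\kappa-1}{2\sqrt\kappa}=\frac{b}{\sqrt{L\mu}}.
\]
\end{definition}

\begin{assumption}\label{a1}
\textbf{Losses.} Every $f_n$ belongs to $\cF$.
\end{assumption}
\begin{assumption}\label{a2}
\textbf{Bounded offsets.} In every local step, $\|\nabla f_n(0)+\xi\|\le G$.
\end{assumption}
\begin{assumption}\label{a3}
\textbf{Learning rates.} $0<\eta_t\le 2/(L+\mu)$ and $\sum_t\eta_t=\infty$.
\end{assumption}

Assumption~\ref{a2} concerns gradients at the origin only. It holds for any finite set of nodes with bounded perturbations, however different their minimizers are.

\subsection{Sparsity}
\begin{theorem}[Critical Sparsity]\label{thm:s}
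Let Assumptions~\ref{a1}--\ref{a3} hold, with any $E$ and any periodic horizon $R$.
\begin{enumerate}
\item[(i)] Let $B=\lceil d/k\rceil$ and suppose that $R_c\sqrt{B-1}<1$. When $k$ divides $d$, this condition is $s<s_c$. Then, for all $\beta_t\in[0,1]$,
\[
\limsup_{t\to\infty}\|\w_t\|\le CG,
\]
where $C$ depends only on $\mu,L,B,E,R$.
\item[(ii)] Suppose that $s>s_c$. There is a loss $F\in\cF$ with minimizer $0$, depending only on $\mu,L,d,k$, with the following property. If all nodes have loss $F$, $\beta_t=1$ and $\ip{\one}{\w_0}>C'G$, then along the reconfiguration rounds $\|\w_t'\|$ grows at least exponentially in $\sum_{i<t}\eta_i$. Here $C'$ depends only on $\mu,L,d,k,E,R$.
\end{enumerate}
\end{theorem}

The sparsities $0.8$, $0.9$, $0.95$ and $0.99$ targeted in \cite{feddip} all correspond to integer ratios $d/k$. For other ratios, Theorem~\ref{thm:lam}(i) with $\lambda=0$ shows that $s_c$ remains the threshold for \eqref{eq:dpf} at small learning rates.

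The loss in (ii) has a gradient with negative coordinate sum at \emph{every} nonzero $k$-sparse point. When $G=0$, the sum of the dense weights therefore never decreases, and training diverges from a whole half-space of initial points. The layerwise penalty only shifts this half-space. Feedback is the cause: on the same loss, the rule without feedback satisfies $\|\w'_{t+1}\|\le(1-\eta_t\mu)\|\w'_t\|$ by \eqref{eq:sector}.

\subsection{Reconfiguration Horizon}
We now take $\beta_t=0$. Feedback then acts within a single round, and the danger comes from long local training.

\begin{definition}
A horizon is \emph{safe} if $\sup_t\mathbb E\|\w_t'\|<\infty$ for every constant learning rate $\eta\le1/L$, every $E$, every initial point, every participation pattern, and all losses and perturbations satisfying Assumptions~\ref{a1} and~\ref{a2}. The expectation is over the coins, if there are any.
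\end{definition}

\begin{theorem}[Critical Horizon]\label{thm:R}
Let $\beta_t=0$ and $s\ge1/2$.
\begin{enumerate}
\item[(i)] A random horizon is safe if $R>R_c$. It is unsafe if $R<R_c$, even for identical nodes.
\item[(ii)] A periodic horizon is safe if $R>1+\kappa/(4\eu)$, and unsafe if $R\le\kappa/16$.
\item[(iii)] If all nodes are required to have the same loss, a periodic horizon is safe if $R\ge1+\sqrt{\kappa/2}$, and unsafe if $R\le R_c/\eu$.
\end{enumerate}
The safety claims hold whichever masks, of whichever sizes, are chosen at reconfiguration.
\end{theorem}

The last sentence covers the initial mask and the sparsity schedule of FedDIP. Taking $R=1$ in (i), reconfiguration in every round is safe for $\kappa<3+2\sqrt2$ and unsafe for $\kappa>3+2\sqrt2$.

A periodic horizon needs order $\kappa$ rounds because an unusual node may take part just before each reconfiguration. A coin removes this alignment and permits order $\sqrt\kappa$ times as many mask updates. A coin of similar bias is used in ProxSkip \cite{proxskip} for a different purpose, to skip communication.

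\subsection{Regularization}
The layerwise penalty cannot prevent the divergence in Theorem~\ref{thm:s}. A penalty $\frac\lambda2\|\err\|^2$ on the pruned-away weights, as proposed in \cite{srste}, can. Take $E=R=1$, full participation, $\xi=0$, and constant $\eta\le1/a$ and $\beta$. Then Algorithm~\ref{alg} becomes
\begin{equation}\label{eq:leak}
\w_{t+1}=\w_t-\eta\big(\nabla f(\w_t')+\lambda\err_t\big),\qquad\lambda=(1-\beta)/\eta .
\end{equation}
For $y>1$, define $\Lambda(y)=(by-a)/(y^2-1)$.

\begin{theorem}[Critical Regularization]\label{thm:lam}
Consider \eqref{eq:leak} with $f\in\cF$.
\begin{enumerate}
\item[(i)] If $\lambda>\Lambda(y)$ for all $1<y\le\sqrt{d/k}$, the iterates are bounded for all small enough $\eta$. If $\lambda<\Lambda(\sqrt{m/k})$ for some integer $k<m\le d$, there are a loss with minimizer $0$ and an initial point for which $\|\w_t'\|\to\infty$ at every learning rate.
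\item[(ii)] Let $\beta<1$ and $\eta=(1-\beta^2)/a$. Let $0\le r\le k$ satisfy $\sqrt{r/k}<(1+\beta)s_c$. Then, for every $r$-sparse $\bar\w$,
\[
\|\w_{t+1}-\bar\w\|\le q\,\|\w_t-\bar\w\|+\eta\|\nabla f(\bar\w)\|,\qquad
q^2=\beta^2+\frac{(1-\beta^2)(1-s_c)}{1-\sqrt{r/k}/(1+\beta)}<1 .
\]
\item[(iii)] Let $1\le r\le k\le d/2$. Suppose that, for some $(\eta,\beta)$, the pruned models converge to the minimizer from every initial point, for every $f\in\cF$ whose minimizer is $r$-sparse. Then $k\ge(1-O(\kappa^{-1/2}))\,\kappa^2r/64$. If $\beta=0$, the constant $64$ can be replaced by $16$.
\end{enumerate}
\end{theorem}

The two conditions in (i) differ only in whether $ky^2$ must be an integer. The maximum of $\Lambda$ is attained at $y=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. Over all model sizes, the critical regularization is therefore exactly
\[
\lambda_c=\max_{y>1}\Lambda(y)=\tfrac14\big(\sqrt L-\sqrt\mu\big)^2 .
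\]

Part (ii) with $r=0$ gives an explicit tuning that is stable for every $\kappa$ and every sparsity. If the minimizer is $r$-sparse, it gives linear convergence once $k\ge r$ and
\[
k>\frac{(\kappa+1)^4}{16(1+\beta)^2\kappa^2}\,r .
\]
Feedback thus saves a factor $(1+\beta)^2$, which tends to $4$. By (iii), this factor is asymptotically optimal.

\section{Analytical Evaluation}\label{sec:eval}
\subsection{Setup}
The thresholds above concern the worst loss in $\cF$. In place of experiments, we solve \eqref{eq:dpf} for two standard losses with minimizer $\w^*$.

\textbf{Least squares:} $f(x)=\frac12(x-\w^*)^\top H(x-\w^*)$, with any positive definite $H$. We set $\psi(z)=z$.

\textbf{Logistic regression:} $f$ is the population cross-entropy for features $X\sim\mathcal N(0,I)$ and labels that equal $1$ with probability $\sigma(\ip{\w^*}{X})$, where $\sigma$ is the sigmoid. We set $H=I$ and $\psi(z)=\mathbb E[X_1\sigma(zX_1)]$, which increases strictly from $0$ to $1/\sqrt{2\pi}$.

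In both cases (by rotation invariance in the second),
\begin{equation}\label{eq:glm}
\nabla f(x)=H\Big(\psi(\|x\|)\frac{x}{\|x\|}-c_*\w^*\Big),\qquad c_*=\frac{\psi(\|\w^*\|)}{\|\w^*\|},
\end{equation}
where the first term is zero at $x=0$. Assume that $\w^*$ has no zero entry. Let $\tau>0$ solve $\sum_i\min\{1,|\omega_i^*|/\tau\}=k$, and put
\[
p_i=\min\{1,|\omega^*_i|/\tau\},\qquad
\hat\omega_i=\omega^*_i/p_i,\qquad
\Gamma^2=\sum_i(\omega^*_i)^2/p_i .
\]
Thus $\hat\w$ is $\w^*$ with every magnitude below $\tau$ raised to $\tau$. The number $\Gamma$ is the $k$-support norm of $\w^*$ \cite{ksupport}, and the $p_i$ are the sampling probabilities of minimum-variance unbiased sparsification \cite{wangni}.

\begin{theorem}[Limit of Dynamic Pruning]\label{thm:glm}
Run \eqref{eq:dpf} on either loss from any initial point, with $\eta_t>0$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.
\begin{enumerate}
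\item[(i)] If $c_*\Gamma<\sup\psi$, then $\w_t\to\psi^{-1}(c_*\Gamma)\,\hat\w/\Gamma$. The fraction of rounds in which weight $i$ is kept, with round $t$ weighted by $\eta_t$, tends to $p_i$.
\item[(ii)] If $c_*\Gamma>\sup\psi$, then $\|\w_t'\|\to\infty$ and $f(\w_t')\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{Behavior Under Extreme Sparsity}
\subsubsection{Least squares}
Case (i) always applies, and $\w_t\to\hat\w$ whatever the Hessian is. The mask never settles, and the quality of pruning tends to $(d-k)\tau^2/\|\hat\w\|^2>0$. The weighted average of the pruned models tends to the dense minimizer, as in herding \cite{herding}. The individual pruned models can be poor. If $H=I$ and all $|\omega_i^*|$ are equal, then $\hat\w=(d/k)\w^*$, and their loss tends to $s/(1-s)$ times the loss of the all-zero model.

\subsubsection{Logistic regression}
If all $|\omega_i^*|$ are equal, the critical sparsity is $1-2\pi\psi(\|\w^*\|)^2$. Since $\sigma'(z)\ge\frac14\eu^{-z^2/4}$, we have $\psi(1)=\mathbb E\sigma'(X_1)\ge1/\sqrt{24}$. For $\|\w^*\|=1$, the loss therefore tends to infinity at every sparsity $s\ge3/4$. This loss is convex, smooth and Lipschitz, and the schedule $\eta_t\propto1/t$ analyzed in \cite{feddip} is covered.

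\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|c|}
\hline
Sparsity $s$ & $0.8$ & $0.9$ & $0.95$ & $0.99$\\ \hline
Critical $\kappa$ in Theorem~\ref{thm:s} & $2.62$ & $1.92$ & $1.58$ & $1.22$\\ \hline
$\lim f(\w_t')/f(0)$ in the least-squares example & $4$ & $9$ & $19$ & $99$\\ \hline
\end{tabular}
\caption{Full feedback at the sparsities targeted by FedDIP}
\end{table}

\section{Conclusions}\label{sec:con}
Error feedback for weights can destabilize training. If the error is kept, the sparsity must stay below $s_c$ or the pruned-away weights must decay. If it is discarded after each round, the horizon must grow with the condition number, and a random horizon can be quadratically shorter than a periodic one.

These results concern convex losses and make no claim about the accuracy of deep networks. We do not treat equality at the thresholds. The constants in Theorem~\ref{thm:R}(ii) and (iii) do not match. For a periodic horizon with heterogeneous nodes sampled uniformly at random, our bounds place the threshold between order $\sqrt\kappa$ and order $\kappa$, and its true order remains open.

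\begin{thebibliography}{99}
\bibitem{fedavg} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' AISTATS, 2017.
\bibitem{dpf} T. Lin, S. U. Stich, L. Barba, D. Dmitriev, and M. Jaggi, ``Dynamic model pruning with feedback,'' ICLR, 2020.
\bibitem{feddip} Q. Long, C. Anagnostopoulos, S. Puthiya Parambath, and D. Bi, ``FedDIP: Federated learning with extreme dynamic pruning and incremental regularization,'' arXiv:2309.06805.
\bibitem{biased} A. Beznosikov, S. Horv\'ath, P. Richt\'arik, and M. Safaryan, ``On biased compression for distributed learning,'' JMLR, 2023.
\bibitem{memory} S. U. Stich, J.-B. Cordonnier, and M. Jaggi, ``Sparsified SGD with memory,'' NeurIPS, 2018.
\bibitem{gdci} A. Khaled and P. Richt\'arik, ``Gradient descent with compressed iterates,'' arXiv preprint, 2019.
\bibitem{sps} G. Meinhardt, K. Yi, L. Condat, and P. Richt\'arik, ``Sparse-ProxSkip: Accelerated sparse-to-sparse training in federated learning,'' arXiv:2405.20623.
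\bibitem{proxquant} Y. Bai, Y.-X. Wang, and E. Liberty, ``ProxQuant: Quantized neural networks via proximal operators,'' ICLR, 2019.
\bibitem{srste} A. Zhou et al., ``Learning N:M fine-grained structured sparse neural networks from scratch,'' ICLR, 2021.
\bibitem{sea} M. Mohamed, F. Malgouyres, V. Emiya, and C. Chaux, ``Straight-through meets sparse recovery: The support exploration algorithm,'' ICML, 2024.
\bibitem{jtk} P. Jain, A. Tewari, and P. Kar, ``On iterative hard thresholding methods for high-dimensional M-estimation,'' NeurIPS, 2014.
\bibitem{shenli} J. Shen and P. Li, ``A tight bound of hard thresholding,'' arXiv:1605.01656.
\bibitem{liubarber} H. Liu and R. F. Barber, ``Between hard and soft thresholding: Optimal iterative thresholding algorithms,'' arXiv:1804.08841.
\bibitem{as} K. Axiotis and M. Sviridenko, ``Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime,'' ICML, 2022.
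\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{proxskip} K. Mishchenko, G. Malinovsky, S. Stich, and P. Richt\'arik, ``ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!'' ICML, 2022.
\bibitem{ksupport} A. Argyriou, R. Foygel, and N. Srebro, ``Sparse prediction with the $k$-support norm,'' NeurIPS, 2012.
\bibitem{wangni} J. Wangni, J. Wang, J. Liu, and T. Zhang, ``Gradient sparsification for communication-efficient distributed optimization,'' NeurIPS, 2018.
\bibitem{herding} M. Welling, ``Herding dynamical weights to learn,'' ICML, 2009.
\bibitem{crt} E. Cand\`es, J. Romberg, and T. Tao, ``Stable signal recovery from incomplete and inaccurate measurements,'' Comm. Pure Appl. Math., 2006.
\bibitem{dockhorn} T. Dockhorn, Y. Yu, E. Sari, M. Zolnouri, and V. Partovi Nia, ``Demystifying and generalizing BinaryConnect,'' NeurIPS, 2021.
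\end{thebibliography}

\appendix
The local increments in Algorithm~\ref{alg} depend only on the coordinates in $M$. A round is therefore equivalent to three operations: multiply the coordinates of $\w_t$ outside $M$ by $\beta_t$, let every node take its $E$ steps from the resulting vector, and average.

Consider consecutive rounds that share one mask. Their \emph{duration} is $h=E\sum\eta_t$. Their \emph{clean run} has the same starting point, mask and parameters, but replaces $\nabla f_n(\cdot)+\xi$ by $\nabla f_n(\cdot)-\nabla f_n(0)$. A clean run thus uses losses in $\cF$ with minimizer $0$. For a periodic horizon, an \emph{epoch} consists of the $R$ rounds from one reconfiguration to the next. Its duration is at most $\bar h=ER/a$.

\begin{lemma}\label{l:pert}
After duration $h$, the true run and the clean run differ by at most $h(1+Lh)G$.
\end{lemma}
\begin{proof}
By \eqref{eq:sector} and $\eta a\le1$, the map $x\mapsto x-\eta(\nabla f_n(x))_M$ is $(1-\eta\mu)$-Lipschitz on vectors supported in $M$. A local step therefore increases the distance between the masked parts of the two runs by at most $\eta G$, so this distance stays at most $hG$. It follows that a local step increases the distance between the dense vectors by at most $\eta(LhG+G)$. Multiplication by $\beta_t$ and averaging preserve both bounds.
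\end{proof}

The next lemma says that the pruned-away weights can grow only as much as the kept weights shrink, up to a fixed factor.

\begin{lemma}\label{l:step}
Let $P_1,\dots,P_J$ partition the complement of $M$. Put $\Omega(w)=\sum_j\|w_{P_j}\|$ and $\chi=R_c\sqrt J$. If a clean run of duration $h$ leads from $w$ to $\tilde w$, then
\[
\|\tilde w_M\|\le\eu^{-\mu h}\|w_M\|,\qquad
\Omega(\tilde w)+\chi\|\tilde w_M\|\le\Omega(w)+\chi\|w_M\| .
\]
In particular, if $w$ is supported in $M$, then
\begin{equation}\label{eq:exchange}
\|\tilde w_{M^c}\|\le R_c\big(\|w_M\|-\|\tilde w_M\|\big).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:sector}, a clean local step has the form $w^+=w-\eta aw_M+\eta v$ with $\|v\|\le b\|w_M\|$. Hence $\|w^+_M\|\le(1-\eta\mu)\|w_M\|$. Since $1+R_c^2=a^2/(L\mu)$, the Cauchy--Schwarz inequality gives
\[
\Omega(v)+\chi\|v_M\|\le\sqrt{J+\chi^2}\;b\,\|w_M\|=a\chi\|w_M\| .
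\]
Therefore $\Omega(w^+)+\chi\|w^+_M\|\le\Omega(w)+\chi(1-\eta a)\|w_M\|+\eta a\chi\|w_M\|$, which is the second claim for one step. Both quantities are convex in $w$, and neither increases when the coordinates outside $M$ shrink. The bounds thus extend to whole rounds. Taking $J=1$ gives \eqref{eq:exchange}.
\end{proof}

We next sort a vector into blocks, a device familiar from compressed sensing \cite{crt}.

\begin{lemma}\label{l:sort}
Let $\Phi(w)$ be the minimum of $\sum_j\|w_{P_j}\|$ over partitions of the coordinates into $B=\lceil d/k\rceil$ sets of size at most $k$. The minimum is attained by sorting the entries by decreasing magnitude and cutting after every $k$ entries. Moreover, $\Phi$ is $\sqrt B$-Lipschitz, and $\|w\|\le\Phi(w)\le B\|w_M\|$ for a magnitude mask $M$ of $w$.
\end{lemma}
\begin{proof}
Any $j$ blocks contain at most $jk$ entries. The squared block norms of the sorted partition therefore majorize those of every other partition. Since the square root is concave, Karamata's inequality gives the first claim. Each sum in the minimum is $\sqrt B$-Lipschitz and at least $\|w\|$. The first sorted block has the largest norm, and it can be taken to be $M$.
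\end{proof}

Our divergent examples are built as follows. For a closed convex cone $K$ with projection $\Pi$, let
\begin{equation}\label{eq:cone}
F_K(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\operatorname{dist}(x,K)^2,\qquad
\nabla F_K(x)=ax-b(2\Pi x-x).
\end{equation}
Half the squared distance to $K$ is convex, with $1$-Lipschitz gradient $x-\Pi x$. Hence $F_K\in\cF$, and its minimizer is $0$.

\begin{lemma}\label{l:cone}
Let $k<m\le d$. Identify $\mathbb R^m$ with the first $m$ coordinates, and let $u\in\mathbb R^m$ have all entries $1/\sqrt m$. There is $F\in\cF$ with minimizer $0$ such that $\nabla F(\mathbb R^m)\subseteq\mathbb R^m$ and
\[
-\ip{\nabla F(x)}{u}\ge\big(b-a\sqrt{k/m}\big)\|x\|\quad\text{for every $k$-sparse }x\in\mathbb R^m .
\]
\end{lemma}
\begin{proof}
Let $\phi=\arccos\sqrt{k/m}$. Take $F=F_K$, where $K\subset\mathbb R^m$ is the circular cone with axis $u$ and half-angle $\phi/2$. The inclusion follows from \eqref{eq:cone}. A $k$-sparse unit vector $x\in\mathbb R^m$ makes an angle $\theta\ge\phi$ with $u$.

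If $\theta\le(\phi+\pi)/2$, then $\Pi x$ lies on the nearest boundary ray of $K$, in the plane of $u$ and $x$. The vector $2\Pi x-x$ is the mirror image of $x$ in that ray, so
\[
-\ip{\nabla F(x)}{u}=b\cos(\theta-\phi)-a\cos\theta .
\]
This expression is nondecreasing on $[\phi,(\phi+\pi)/2]$, because $a>b$ and $\sin\theta\ge\sin(\theta-\phi)\ge0$ there. If $\theta\ge(\phi+\pi)/2$, then $\Pi x=0$ and the inner product is $-L\cos\theta$, which is also nondecreasing. The two expressions agree at the junction. The minimum is thus at $\theta=\phi$, where it equals $b-a\cos\phi$.
\end{proof}

\begin{lemma}\label{l:two}
Let $P,Q$ be disjoint sets of size $k$, and put $u_1=\one_P/\sqrt k$ and $u_2=\one_Q/\sqrt k$. For each $\nu\in(\mu,a]$, there is $W_\nu\in\cF$ on which $E$ unperturbed local steps with mask $P$ map $zu_1$, for any $z>0$, to
\[
z\big(\theta u_1+\gamma_\nu(1-\theta)u_2\big),\qquad
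\theta=(1-\eta\nu)^E,\quad\gamma_\nu=\frac{\sqrt{(\nu-\mu)(L-\nu)}}{\nu}.
\]
The same holds with $P$ and $Q$ exchanged. For $\nu_*=L\mu/a$, we have $\gamma_{\nu_*}=R_c$.
\end{lemma}
\begin{proof}
Choose $\phi\in(0,\pi/4]$ with $\nu=\mu+(L-\mu)\sin^2\phi$. Take $W_\nu=F_K$, where $K$ is generated by $u_1\cos\phi+u_2\sin\phi$ and $u_2\cos\phi+u_1\sin\phi$. Then $u_1-\Pi u_1=\sin\phi\,(u_1\sin\phi-u_2\cos\phi)$, so $\nabla W_\nu(zu_1)=z\nu(u_1-\gamma_\nu u_2)$ for $z\ge0$. Summing a geometric series gives the formula, and the construction is symmetric in $P$ and $Q$. Finally, $\nu_*-\mu=\mu b/a$ and $L-\nu_*=Lb/a$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:s}:}
\begin{proof}
(i) Since $R_c^2=(1-s_c)/s_c$ and $d/k-1=s/(1-s)$, the two forms of the hypothesis agree when $k$ divides $d$.

Let an epoch of duration $h$ start at $\w$. Let its true and clean runs end at $\w^+$ and $\tilde\w$. Apply Lemma~\ref{l:step} to the sorted partition of $\w$, whose first block is $M$. Then $J=B-1$ and $\chi<1$. This partition is admissible in the definition of $\Phi(\tilde\w)$, so Lemma~\ref{l:sort} gives
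\begin{align*}
\Phi(\tilde\w)&\le\Omega(\tilde\w)+\chi\|\tilde\w_M\|+(1-\chi)\|\tilde\w_M\|\\
&\le\Phi(\w)-(1-\chi)(1-\eu^{-\mu h})\|\w_M\|\le(1-\varepsilon h)\Phi(\w),
\qquad\varepsilon=\frac{(1-\chi)\mu}{B(1+\mu\bar h)} .
\end{align*}
The last step uses $1-\eu^{-x}\ge x/(1+x)$. By Lemma~\ref{l:pert},
\[
\Phi(\w^+)\le(1-\varepsilon h)\Phi(\w)+h\sqrt B(1+L\bar h)G .
\]
The durations have infinite sum. Hence the limit superior of $\Phi$ along the reconfiguration rounds is at most $\sqrt B(1+L\bar h)G/\varepsilon$. A local step satisfies $\|w^+\|\le(1+\eta L)\|w\|+\eta G$, so within an epoch the norm stays at most $\eu^{L\bar h}(\|\w\|+\bar hG)$. This proves (i).

(ii) Take $F$ and $u$ from Lemma~\ref{l:cone} with $m=d$. The hypothesis says that $c=b-a\sqrt{k/d}$ is positive. In a clean epoch all nodes follow the same path. Let $x_0,x_1,\dots$ be its masked points, let $\eta_{(l)}$ be the learning rate of step $l$, and put $A=\sum_l\eta_{(l)}\|x_l\|$.

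Since $\|\nabla F(x)\|\le L\|x\|$, every $\|x_l\|$ is at least $\|x_0\|-LA$. Hence $A\ge h(\|x_0\|-LA)$, that is, $A\ge h\|x_0\|/(1+Lh)$. Also, $\|x_0\|\ge\sqrt{k/d}\,\ip{\w}{u}$. Lemmas~\ref{l:cone} and~\ref{l:pert} now give
\[
\ip{\w^+}{u}\ge\ip{\w}{u}+cA-h(1+L\bar h)G\ge(1+\varepsilon h)\ip{\w}{u}-\varepsilon hD,
\]
where $\varepsilon=c\sqrt{k/d}/(1+L\bar h)$ and $D=(1+L\bar h)G/\varepsilon$. If $\ip{\w_0}{u}>D$, then $\ip{\w}{u}-D$ is multiplied by at least $1+\varepsilon h$ in every epoch. Since $h\le\bar h$, and $\|\w'\|\ge\sqrt{k/d}\,\ip{\w}{u}$ at reconfiguration, the claim follows.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:R}:}
\begin{proof}
Write $h=\eta E$ for the duration of one round.

\emph{Safety in (i).} Let $M$ be the mask of round $t$. Whichever mask is chosen next, averaging over the next coin gives
\[
\mathbb E\|\w'_{t+1}\|\le\|(\w_{t+1})_M\|+\|(\w_{t+1})_{M^c}\|/R .
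\]
Let $\tilde\w$ be the clean outcome of the round. By \eqref{eq:exchange} and the first claim of Lemma~\ref{l:step},
\[
\|\tilde\w_M\|+\frac{\|\tilde\w_{M^c}\|}{R}
\le\frac{R_c}{R}\|\w_t'\|+\Big(1-\frac{R_c}{R}\Big)\|\tilde\w_M\|
\le\Big[1-\Big(1-\frac{R_c}{R}\Big)(1-\eu^{-\mu h})\Big]\|\w_t'\| .
\]
The bracket is less than one. By Lemma~\ref{l:pert}, the true run adds at most $2h(1+Lh)G$. Hence $\mathbb E\|\w_t'\|$ is bounded.

For (ii) and (iii), it suffices to show that a clean epoch maps its first broadcast $x_0$ to a vector $\tilde\w$ with $\|\tilde\w\|\le q\|x_0\|$, for a fixed $q<1$. Indeed, masking does not increase the norm, Lemma~\ref{l:pert} adds a constant per epoch, and growth within an epoch is bounded as in the proof of Theorem~\ref{thm:s}.

\emph{Safety in (ii).} The first $R-1$ rounds multiply the masked norm by at most $\eu^{-\mu h(R-1)}$. Consider one node in the last round, with masked points $y_0,\dots,y_E$ and clean gradients $g_l$. Cocoercivity gives $\ip{g_l}{y_l}\ge\|g_l\|^2/L$, so
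\[
\|y_{l+1}\|^2=\|y_l\|^2-2\eta\ip{g_l}{y_l}+\eta^2\|(g_l)_M\|^2
\le\|y_l\|^2-\frac{2\eta}{L}\|(g_l)_{M^c}\|^2 .
\]
By Cauchy--Schwarz, the part of this node's output outside $M$ has squared norm at most
\[
h\sum_l\eta\|(g_l)_{M^c}\|^2\le\frac{Lh}{2}\big(\|y_0\|^2-\|y_E\|^2\big).
\]
The whole output therefore has squared norm at most $\max\{1,Lh/2\}\|y_0\|^2$, and so does the average over nodes. Using $x\eu^{-x}\le1/\eu$, we may take
\[
q^2=\max\Big\{\eu^{-2\mu h(R-1)},\ \frac{\kappa}{4\eu(R-1)}\Big\}<1 .
\]

\emph{Safety in (iii).} The masked points $x_0,\dots,x_{RE}$ of a clean epoch follow gradient descent on one loss $f_0\ge f_0(0)=0$, restricted to $M$. The step lengths $\ell_l=\|x_{l+1}-x_l\|$ are nonincreasing, because the step map is nonexpansive. Since $\eta\le1/L$, we also have $f_0(x_l)-f_0(x_{l+1})\ge\ell_l^2/(2\eta)$. Put $T=(R-1)E\ge1$. For $l<T$, convexity gives
\[
\|x_l\|^2-\|x_{l+1}\|^2=2\eta\ip{\nabla f_0(x_l)}{x_l}-\ell_l^2
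\ge2\eta f_0(x_l)-\ell_l^2\ge\sum_{j=l+1}^{T}\ell_j^2\ge(T-l)\ell_T^2 .
\]
Summing over $l$ yields $\|x_0\|^2-\|x_T\|^2\ge T^2\ell_T^2/2$. By \eqref{eq:exchange} for the last round, $\|\tilde\w_{M^c}\|\le R_cE\ell_T$. Therefore
\[
\|\tilde\w\|^2\le\|x_T\|^2+\frac{2R_c^2}{(R-1)^2}\big(\|x_0\|^2-\|x_T\|^2\big).
\]
Here $2R_c^2<\kappa/2\le(R-1)^2$ and $\|x_T\|\le\eu^{-\mu h}\|x_0\|$, which gives a fixed $q<1$.

\emph{Unsafe horizons.} Since $d\ge2k$, Lemma~\ref{l:two} applies. We start at $u_1$, with $\xi=0$. Every $\theta\in(0,1)$ arises from some $E$ and some $\eta\le1/L$.

For (i), give every node the loss $W_{\nu_*}$, and choose $\theta$ with $R_c(1-\theta)>R$. Every broadcast is a positive multiple of $u_1$ or $u_2$. With probability $1/R$, the mask switches blocks and the norm of the broadcast is multiplied by $R_c(1-\theta)$. Thus $\mathbb E\|\w_t'\|\ge(R_c(1-\theta)/R)^t\to\infty$.

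For (iii), use the same loss with $\theta=R/(R+1)$. An epoch maps $u_1$ to $\theta^Ru_1+\alpha u_2$, where
\[
\alpha=R_c\theta^{R-1}(1-\theta)=R_c\theta^R/R>R_c/(\eu R)\ge1 .
\]
The next mask is $Q$ and the next broadcast is $\alpha u_2$. By symmetry, the broadcast has norm $\alpha^j$ after $j$ epochs.

For (ii), use two nodes. One has loss $\frac\mu2\|x\|^2$ and is selected in the first $R-1$ rounds of each epoch. The other has loss $W_\nu$ with $\nu=2R\mu\in(\mu,a]$, and is selected in the last round. Take $\eta=1/(\nu E)$. An epoch maps $u_1$ to $\alpha'u_1+\alpha u_2$ with $0<\alpha'<1$. As $E\to\infty$,
\[
\alpha^2\to\eu^{-(R-1)/R}\Big(1-\frac1{2R}\Big)\Big(\frac{\kappa}{2R}-1\Big)(1-\eu^{-1})^2
\ge7\eu^{-1}(1-\eu^{-1})^2>1.02,
\]
where we used $\eu^{1/R}(1-\frac1{2R})\ge(1+\frac1R)(1-\frac1{2R})\ge1$. So $\alpha>1$ for large $E$, and the run diverges as in (iii).
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lam}:}
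\begin{proof}
(i) For $\w\ne0$, let $y=\|\w\|/\|\w'\|\in[1,\sqrt{d/k}]$ and $g=\nabla f(\w')-\nabla f(0)+\lambda\err$. By \eqref{eq:sector} and $\ip{\w'}{\err}=0$,
\[
\ip{\w}{g}\ge\big(a-by+\lambda(y^2-1)\big)\|\w'\|^2 .
\]
The bracket equals $\mu$ at $y=1$, and it is positive on the rest of the interval by hypothesis. By compactness, $\ip{\w}{g}\ge\varepsilon\|\w\|^2$ for some $\varepsilon>0$. Since $\|g\|\le(L+\lambda)\|\w\|$,
\[
\|\w_{t+1}\|\le\sqrt{1-2\eta\varepsilon+\eta^2(L+\lambda)^2}\;\|\w_t\|+\eta\|\nabla f(0)\| .
\]
This gives boundedness for small $\eta$.

For the converse, take $F$ and $u$ from Lemma~\ref{l:cone}, put $y=\sqrt{m/k}$, and start at $u$. The iterates stay in $\mathbb R^m$. The error has at most $m-k$ nonzero entries, each of magnitude at most $\|\w'\|/\sqrt k$. Hence $\ip{\err}{u}\le(y^2-1)\|\w'\|/y$, and
\[
\ip{\w_{t+1}}{u}\ge\ip{\w_t}{u}+\frac\eta y\big(by-a-\lambda(y^2-1)\big)\|\w_t'\| .
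\]
The bracket is positive and $\|\w_t'\|\ge\ip{\w_t}{u}/y$, so the growth is geometric.

(ii) Put $z=\w_t-\bar\w$, $z'=\w_t'-\bar\w$ and $\Theta=1-\sqrt{r/k}/(1+\beta)$. The hypothesis says that $\Theta>1-s_c$, so $q<1$. By \eqref{eq:sector} and $\eta a=1-\beta^2$,
\[
\w_{t+1}-\bar\w=\beta\big(z-(1-\beta)z'\big)+\eta v-\eta\nabla f(\bar\w),\qquad
\|\eta v\|\le(1-\beta^2)\sqrt{1-s_c}\,\|z'\| .
\]
Inequality \eqref{eq:lb} says that $\ip{z}{z'}\ge(1-\frac12\sqrt{r/k})\|z'\|^2$. Expanding the square, we obtain
\[
\|z-(1-\beta)z'\|^2+(1-\beta^2)\Theta\|z'\|^2\le\|z\|^2 .
\]
By Cauchy--Schwarz,
\[
\beta\|z-(1-\beta)z'\|+\|\eta v\|\le\sqrt{\beta^2+(1-\beta^2)(1-s_c)/\Theta}\;\|z\|=q\|z\| .
\]

(iii) We may assume that $\kappa$ is large. Put $\zeta=a-\sqrt{a^2-2L\mu}=(2+O(1/\kappa))\mu$. Choose disjoint sets $M$ and $S$ of sizes $k$ and $r$. Let $\w^*=\sqrt{k/r}\,\one_S$, $z=\one_M-\w^*$ and $g=-\zeta\w^*$. Then
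\[
\|g-az\|^2=k(a-\zeta)^2+ka^2=2kb^2=b^2\|z\|^2 .
\]
So there is a reflection $U$ with $bUz=g-az$. The quadratic $f$ with minimizer $\w^*$ and Hessian $aI+bU$ lies in $\cF$, and $\nabla f(\one_M)=g$. If $\lambda>\zeta\sqrt{k/r}$, the point $\one_M+(\zeta/\lambda)\w^*$ has mask $M$ and is a fixed point of \eqref{eq:leak}. Convergence therefore requires
\begin{equation}\label{eq:need}
k\ge r\lambda^2/\zeta^2 .
\end{equation}
If $\beta=0$, then $\lambda=1/\eta\ge a$, which gives the constant $16$.

For general $\beta$, part (i) requires
\[
\lambda\ge\Lambda(y)=\frac{b}{y+1}-\frac{\mu}{y^2-1}\quad\text{for }y=\sqrt{m/k},\ k<m\le2k .
\]
The choice $m=2k$ gives $\lambda\ge L/5$, so $k\ge\sqrt\kappa$ by \eqref{eq:need}. We may then choose $m=k+\lceil k/\sqrt\kappa\rceil$, for which $\kappa^{-1/2}\le y^2-1\le2\kappa^{-1/2}$. This gives $\lambda\ge(1-O(\kappa^{-1/2}))L/4$, and \eqref{eq:need} completes the proof.
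\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:glm}:}
\begin{proof}
We identify \eqref{eq:dpf} with a subgradient method for a convex function of the dense weights. Related dual views of such updates appear in \cite{proxquant,dockhorn}.

Let $\|w\|_{(k)}=\max_{|M|=k}\|w_M\|$. Since $0<p_i\le1$ and $\sum_ip_i=k$, every $w$ satisfies
\begin{equation}\label{eq:dual}
\ip{\w^*}{w}=\sum_ip_i\hat\omega_iw_i\le\Gamma\Big(\sum_ip_iw_i^2\Big)^{1/2}\le\Gamma\|w\|_{(k)} .
\end{equation}
All entries of $\hat\w$ have magnitude at least $\tau$, and $p_i=1$ whenever $|\hat\omega_i|>\tau$. Hence $\|\hat\w\|_{(k)}^2=\sum_ip_i\hat\omega_i^2=\Gamma^2$. Equality holds throughout \eqref{eq:dual} exactly for the nonnegative multiples of $\hat\w$.

(i) Let $\Psi(z)=\int_0^z\psi$, and define the convex function
\[
\mathcal J(w)=\Psi(\|w\|_{(k)})-c_*\ip{\w^*}{w}.
\]
The function $\Psi(z)-c_*\Gamma z$ has the unique minimizer $z_*=\psi^{-1}(c_*\Gamma)$. By \eqref{eq:dual}, the unique minimizer of $\mathcal J$ is therefore $\w_\infty=z_*\hat\w/\Gamma$.

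The vector $\w_t'/\|\w_t'\|$ is a subgradient of $\|\cdot\|_{(k)}$ at $\w_t$. By \eqref{eq:glm}, $g_t=H^{-1}\nabla f(\w_t')$ is thus a subgradient of $\mathcal J$ at $\w_t$, and this remains true when $\w_t=0$. Put $V_t=(\w_t-\w_\infty)^\top H^{-1}(\w_t-\w_\infty)$. Since $\psi(z)\le z$, there is a constant $C$ with
\[
V_{t+1}\le V_t-2\eta_t\big(\mathcal J(\w_t)-\mathcal J(\w_\infty)\big)+C\eta_t^2(1+V_t).
\]
Because $\sum_t\eta_t^2<\infty$, the sequence $V_t$ converges and $\sum_t\eta_t(\mathcal J(\w_t)-\mathcal J(\w_\infty))<\infty$. Because $\sum_t\eta_t=\infty$, some subsequence of the bounded sequence $\w_t$ tends to the minimizer of $\mathcal J$. Hence $V_t\to0$.

Let $I_{t,i}$ indicate that weight $i$ is kept in round $t$. Since $\w_t\to\w_\infty$ and $\|\w_t'\|\to z_*$, we have $g_{t,i}=c_*\hat\omega_i(I_{t,i}-p_i)+o(1)$. The sums $\sum_{t<T}\eta_tg_t=H^{-1}(\w_0-\w_T)$ are bounded. Dividing by $\sum_{t<T}\eta_t$ gives the stated frequencies.

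(ii) This case occurs only for logistic regression, where $H=I$. Every $k$-sparse unit vector has inner product at most $\|\hat\w\|_{(k)}=\Gamma$ with $\hat\w$. By \eqref{eq:glm},
\[
\ip{\w_{t+1}-\w_t}{\hat\w}\ge\eta_t\,\Gamma\,(c_*\Gamma-\sup\psi).
\]
Thus $\|\w_t'\|\ge\sqrt{k/d}\,\|\w_t\|\to\infty$. The loss is convex with a unique minimizer, so it tends to infinity as well.
\end{proof}

\end{document}
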